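# What the inner loop is worth in meta-learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner is trained on many small tasks so that it can pick up a new one from a few examples. Most meta-learners adapt to each training task in an inner loop, but the benefit is disputed. Training on the pooled data is often competitive, and in linear models the best inner learning rate has been found to be negative. We resolve both issues for regression with wide neural networks and many tasks. For a general task distribution, we compute the smallest excess test loss of any meta-training algorithm, including its leading constant. We do the same for all algorithms that pool the data. The two constants are given by two Fisher informations, and they differ unless all tasks are identical. Pooling therefore always requires more tasks, by a factor that can be arbitrarily large. We also compute the learning curve of MAML with any number of inner steps. Every negative learning rate does worse than training on the same data with no inner loop. If the split into training and validation data is resampled, a positive rate does better. The same reversal holds in mixed linear regression, with arbitrary input and task covariances.

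## 1 Introduction

Many learning problems come as a large collection of related tasks, each with only a handful of examples. *Meta-learning* uses such a collection to prepare a model for the next task. In MAML (Finn et al., 2017), an inner loop adapts the model to each task by gradient descent, and an outer loop learns the point from which adaptation starts.

There is a simpler option, called *joint training*: pool the examples of all tasks, fit one model, and adapt only at test time. Several empirical studies find that methods without an inner loop are as good as meta-learning (Tian et al., 2020; Dhillon et al., 2020), while others disagree (Goldblum et al., 2020). Bernacchia (2021) approached this debate through the inner learning rate, since a rate of zero removes the inner loop. In mixed linear regression with isotropic inputs, he found that the best rate is *negative*, and an experiment suggested the same for wide neural networks. He left open when the best rate is positive, and what happens with nonlinear models or structured inputs.

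A comparison of two algorithms cannot close the debate, because either one might be improved. In this work we compare the best algorithm that pools the data with the best algorithm overall, and then place MAML on the same scale. In the limit of many tasks, our findings are as follows.

- For wide networks, we obtain the exact minimax test loss with and without access to the grouping of examples into tasks. The task distribution need not be Gaussian, linear or isotropic. Pooling is strictly suboptimal as soon as tasks differ and have two examples each. An algorithm with an inner loop attains the optimum.
- We obtain the exact learning curve of MAML in wide networks. Negative rates always lose to joint training, and with resampled splits a positive rate always beats it.
- In underparameterized mixed linear regression, we prove the same two facts for arbitrary covariances. For a fixed split, we give the exact condition under which a small positive rate helps.

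## 2 Related work

The test loss of MAML in linear models has been studied further by Huang et al. (2022), Ju et al. (2023) and Chen & Chen (2022). Gao & Sener (2020) and Collins et al. (2020) show that MAML can beat joint training when tasks differ in curvature, because the two methods then converge to different points. The bounds of Gao & Sener suggest that the price is a larger statistical error. In our setting both methods converge to the same point, and a suitable inner loop *reduces* the statistical error. Bai et al. (2021) show that a training–validation split wastes data for a ridge inner loop in an isotropic linear model. Collins et al. (2022) and Yüksel et al. (2024) study a different benefit of the inner loop, the learning of a linear representation. These works analyze particular algorithms. Lucas et al. (2020) and Konobeev et al. (2021) give lower bounds for all algorithms in Gaussian linear models, but do not separate pooled from grouped data.

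In statistics, our tasks are called clusters, and minimax *rates* for their mean function are known (Cai & Yuan, 2011; Patilea & Saidi, 2026). Rates cannot detect the effect of the inner loop. Wang (2003), Lin et al. (2004) and Chen et al. (2008) show that weighting by the within-cluster covariance improves linear smoothers. Our Theorem 2 is in the spirit of the spline analysis of Lin et al. (2004). The information in our Eq. 8 also governs the pointwise variance of the likelihood smoothers of Lin & Carroll (2006).

Exact minimax constants go back to Pinsker (1980), and were expressed through Fisher information for independent observations by Efromovich (1996). We borrow Pinsker's filter and prior, the van Trees argument (Gill & Levit, 1995), and one-step estimation with a learned score (Bickel, 1982). The loss of a grouping is also the subject of the broken sample problem (Bai & Hsing, 2005; Gong et al., 2026). To our knowledge, neither constant in Theorem 1 was known, and neither was the comparison of all negative rates with joint training.

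## 3 Meta-learning and MAML

We follow the notation of Bernacchia (2021) where possible. There are $m$ tasks with $n\ge2$ examples $(x_{ij},y_{ij})$ each, and $N=mn$. The model $f(x)=\Phi(x)^T\omega$ is linear in its parameters. Its kernel is $K(x,x')=\Phi(x)^T\Phi(x')$, and $\|f\|_K$ is the smallest norm of a parameter that represents $f$. This covers linear regression, and also infinitely wide networks linearized at initialization (Jacot et al., 2018), with the initial output subtracted.

The examples of a task are split into $n_t\geq1$ training and $n_v\geq 1$ validation points, with coordinate projections $P_t$ and $P_v$. The inner loop takes $k\geq 1$ gradient steps at rate $\alpha_t$ on half the mean squared training error. Let $G$ be the $n\times n$ kernel matrix of the task and $r=(y_j-f(x_j))_{j\le n}$ its residuals. Each step multiplies $r$ by $A=I-\alpha_tGP_t/n_t$. With weight decay $\lambda\ge0$, the outer loop therefore minimizes

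$$\mathcal L^{meta}(f)=\frac1{2N}\sum_{i=1}^m r_i^TW_ir_i+\frac\lambda2\|f\|_K^2,\tag{1}$$

where $W_i$ is the value in task $i$ of

$$W=\frac n{n_v}(A^k)^TP_vA^k.\tag{2}$$

When $\lambda=0$ we take the minimizer of least norm.

Eq. 2 describes a *fixed split*, the case considered by Bernacchia (2021). If the split is redrawn whenever a task is visited, $W$ is the average of Eq. 2 over all splits of the given sizes. We call this a *resampled split*. Joint training is $W=I$. At $\alpha_t=0$, a resampled split gives joint training, whereas a fixed split throws the training points away.

More generally, a *meta-training algorithm* is any map, possibly randomized, from the data to an initial function $\hat f$. We call it *pooled* if it depends only on the unordered collection of the $N$ examples. Joint training is pooled, whatever the architecture, loss or regularizer. So is an algorithm that tries to recover the tasks by clustering.

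At test time, $\hat f$ is adapted to a new task by a fixed number of gradient steps with kernel $K$, at rate $\alpha_r$, on $n_r$ examples. The test loss $\mathcal L^{test}(\hat f)$ is half the expected squared error on a fresh example of that task. All limits are for $m\to\infty$, with $n$ and the inner loops fixed. The symbol $\sim$ between two quantities means that their ratio tends to one.

## 4 Mixed nonlinear and linear regression

In each task, labels are generated by

$$y=f_0(x)+u,\qquad u=\delta(x)+z,\qquad z\sim\mathcal N(0,\sigma^2),\quad\sigma>0.\tag{3}$$

Here $f_0$ is the task mean, and $\delta$ is a random function with mean zero, drawn once per task. Inputs, noises and task functions are all independent. We write $c(x,x')=\mathbb E\,\delta(x)\delta(x')$ and call $\nu^2=\mathbb E\,c(x,x)$ the task variability.

**Wide networks.** Inputs follow the uniform distribution $\mu$ on the sphere $S^d$, $d\ge2$. The law of $\delta$ is arbitrary, except that $\delta$ is jointly measurable, $c$ is continuous, and $\sup_x\mathbb E|\delta(x)|^q<\infty$ for every $q$.

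Let $\phi_a$ be orthonormal spherical harmonics of degrees $\ell_a$, and let $\lambda_a$ be the corresponding eigenvalues of $K$. We assume that, for some $\gamma\in(0,1)$,

$$K(x,x')=\sum_{q\geq 0}\kappa_q(x^Tx')^q,\quad\kappa_q\ge0,\quad\sum_q\kappa_q<\infty,\qquad 0<\lambda_a\sim\text{const}\cdot\ell_a^{-d/\gamma}.\tag{4}$$

The tangent kernel of a fully connected ReLU network of any depth, with a constant coordinate appended to the input, satisfies Eq. 4 with $\gamma=d/(d+1)$. Indeed, it has a square-root singularity at $x^Tx'=1$ and is smooth at $-1$, so Theorem 1 of Bietti & Bach (2021) gives eigenvalues asymptotic to a multiple of $\ell^{-d-1}$.

Eq. 4 implies that, for some $C_K>0$,

$$\#\{a:\lambda_a>\rho\}\sim C_K\rho^{-\gamma}\qquad(\rho\to0).\tag{5}$$

The best initial function is $f_0$ (Lemma 2). We measure an algorithm by its excess test loss, in the worst case over task means within parameter distance $R$ of the origin:

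$$\mathcal E(\hat f)=\sup_{\|f_0\|_K\le R}\mathbb E\left[\mathcal L^{test}(\hat f)-\mathcal L^{test}(f_0)\right].\tag{6}$$

**Linear models.** Here $\Phi(x)=x\sim\mathcal N(0,\Sigma)$ in a fixed dimension, with $\Sigma$ positive definite. Each task has a weight vector $w$, drawn from any distribution with mean $w_0$ and covariance $\Sigma_w$. Thus $f_0(x)=x^Tw_0$ and $\delta(x)=x^T(w-w_0)$.

## 5 Results

### 5.1 The best algorithms with and without pooling

All our learning curves for wide networks take the same form. For a noise level $V>0$, define

$$\mathcal R(V)=\frac{h^r}2\min_{\rho>0}\left[R^2\rho+\frac VNF(\rho)\right],\qquad F(\rho)=\frac{C_K\rho^{-\gamma}}{(1+\gamma)(1+2\gamma)}.\tag{7}$$

The constant $h^r\ge1$ depends only on the adaptation at test time (Lemma 2). Since $\mathcal R(V)$ is proportional to $(V/N)^{1/(1+\gamma)}$, the number of tasks needed to reach a given excess loss is proportional to $V$.

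Let $q(u|x)$ be the density of $(u_1,\dots,u_n)$ given the inputs $(x_1,\dots,x_n)$ of one task. Define

$$s_j=-\frac{\partial\log q}{\partial u_j},\qquad\mathcal I_n(x)=\mathbb E[s_1^2\mid x_1=x],\qquad V_n=\int\frac{d\mu(x)}{\mathcal I_n(x)}.\tag{8}$$

Thus $\mathcal I_n$ is the Fisher information that a label carries about $f_0$ at its input, once the other $n-1$ residuals of its task are known. The same definitions for a single example give $\mathcal I_1$ and $V_1$.

**Theorem 1.** *Consider the wide network model of section 4.*

*(a) Over algorithms that may depend on $\sigma$ and the law of $\delta$,*

$$\inf_{\text{all }\hat f}\mathcal E(\hat f)\sim\mathcal R(V_n),\qquad\inf_{\text{pooled }\hat f}\mathcal E(\hat f)\sim\mathcal R(V_1).\tag{9}$$

*(b) If $\nu>0$, then $\sigma^2\le V_n<V_1\le\sigma^2+\nu^2$.*

*(c) There are algorithms $\hat f^{(1)},\hat f^{(2)},\dots$, depending on neither $\sigma$ nor the law of $\delta$, such that for every rotation invariant law*

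$$\lim_{L\to\infty}\limsup_{m\to\infty}\mathcal E(\hat f^{(L)})/\mathcal R(V_n)=1.$$

*Proof.* See the Appendix, section 7.3. ∎

Pooling multiplies the required number of tasks by exactly $V_1/V_n$, and this factor has no upper bound. Suppose that $\delta$ is Gaussian, rotation invariant, and confined to a space of dimension $n_0<n$. Then $V_1=\sigma^2+\nu^2$, while the covariance of $u$ has at least $n-n_0$ eigenvalues equal to $\sigma^2$. Hence

$$\frac{V_1}{V_n}\ge\left(1-\frac{n_0}n\right)\left(1+\frac{\nu^2}{\sigma^2}\right).$$

Conversely, part (b) limits the gain to $1+\nu^2/\sigma^2$. Pooling is nearly optimal when tasks vary little compared with the label noise.

The optimal algorithm has a simple form. For an array $v=(v_{ij})$, let $[v]$ be the formal series with coefficients $N^{-1}\sum_{ij}v_{ij}\phi_a(x_{ij})$. Let $\Pi$ project on the harmonics with $\lambda_a>\rho$. Let $T$ multiply $\phi_a$ by $1$ if $\ell_a<\log N$, and by $(1-\sqrt{\rho/\lambda_a})_+$ otherwise. The algorithm is

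$$\tilde f=\Pi[y],\qquad\hat f=T\Big(\tilde f+\big[\psi(x,y-\tilde f(x))\big]\Big),\tag{10}$$

where $\psi$ acts on each task separately and $\psi_j$ approximates $s_j/\mathcal I_n(x_j)$.

The score $s_j$ is also the derivative of the validation log-loss at example $j$, after Bayesian adaptation to the other examples. Eq. 10 is therefore a pooled fit followed by one first-order outer step, with a leave-one-out inner loop. This gives a sharp form to the Bayesian view of MAML of Grant et al. (2018).

### 5.2 MAML in the overparameterized case

An inner loop of gradient steps affects the learning curve through a single number, $V_W$. Define

$$h^t=\frac{\mathbb E\,\mathrm{Tr}\,W}n,\qquad V_W=\frac{\mathbb E|Wu|^2}{n\,(h^t)^2},\qquad b_\gamma=\frac{(1+\gamma)(1+2\gamma)}{4^\gamma}\Gamma(1+\gamma)\Gamma(2-\gamma).\tag{11}$$

**Theorem 2.** *Consider the wide network model, with any $k$, any real $\alpha_t$ and either kind of split. Let $\hat f_\lambda$ minimize Eq. 1. Then*

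$$\inf_{\lambda\ge0}\mathcal E(\hat f_\lambda)\sim\mathcal R(b_\gamma V_W).$$

*Moreover, Eq. 10 with the MAML gradient $\psi=Wu/h^t$ and a suitable $\rho$ has $\mathcal E\le(1+o(1))\mathcal R(V_W)$.*

*Proof.* See the Appendix, section 7.4. ∎

The factor $b_\gamma<2$ is the cost of using weight decay in place of the filter $T$. The infimum includes the interpolating solution $\lambda=0$. Joint training has $V_I=\sigma^2+\nu^2$.

**Theorem 3.** *In the setting of Theorem 2, let $\bar c=\mathbb E[K(x,x')c(x,x')]$ for independent inputs $x,x'$. Then $\bar c>0$ whenever $\nu>0$, and the following hold.*

*(a) For every $\alpha_t\le0$,*

$$V_W\ge V_I+\frac{\sigma^2}n\mathbb E\left\|W/h^t-I\right\|_F^2.\tag{12}$$

*The last term is positive when $\alpha_t<0$.*

*(b) The derivative of $V_W$ at $\alpha_t=0$ is $-4k\bar c$ for a resampled split, and $-2k\bar c\,n/n_v$ for a fixed split.*

*(c) If $k=1$ and $\nu>0$, then $V_W$ is strictly smaller at every $\alpha_t>0$ than at $-\alpha_t$.*

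*Proof.* See the Appendix, section 7.4. ∎

When $\nu>0$, every rate $\alpha_t\le0$ is therefore beaten by a positive one, provided that the split is resampled or there is one inner step. This includes the one-step, fixed-split algorithm of Bernacchia (2021). The negative optimum in his neural network experiment, which used three tasks, does not carry over to our model with many tasks.

For Gaussian rotation invariant tasks, $V_1=V_I$. In that case, one resampled MAML step at a small positive rate, inserted in Eq. 10, already beats *every* pooled algorithm.

Ordinary MAML can do so by an arbitrary factor. Let $n=2$, $k=1$, let the split be resampled, and let $\delta$ be a Gaussian constant. Add a constant $M$ to the kernel and set $\alpha_t=1/M$. As $M\to\infty$, $V_W$ tends to $\mathbb E(u_1-u_2)^2=2\sigma^2$, while $V_1=\sigma^2+\nu^2$.

### 5.3 MAML in the underparameterized case

We now return to the linear model, with $\lambda=0$. By the central limit theorem, $\sqrt m(\omega^\star-w_0)$ converges to a centered Gaussian, where $\omega^\star$ minimizes Eq. 1. Hence $m$ times the excess test loss has a limiting distribution, whose mean we denote by $\mathcal C_W$. Let $H^r$ be the Hessian of the test loss.

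**Theorem 4.** *Consider the linear model of section 4, with arbitrary $\Sigma$ and $\Sigma_w$.*

*(a) For every $\alpha_t<0$, every $k$ and either kind of split, $\mathcal C_W>\mathcal C_I$.*

*(b) For a resampled split,*

$$\left.\frac{\partial\mathcal C_W}{\partial\alpha_t}\right|_{0}=-\frac{2k}n\left[\mathrm{Tr}(\Sigma^2\Sigma_w)\mathrm{Tr}(H^r\Sigma^{-1})+\mathrm{Tr}(H^r\Sigma\Sigma_w)\right].\tag{13}$$

*Hence, if $\Sigma_w\ne0$, a positive rate beats all rates $\alpha_t\le0$.*

*(c) For a fixed split and $k=1$,*

$$\left.\frac{\partial\mathcal C_W}{\partial\alpha_t}\right|_{0}=\frac1{n_v}\left[(\sigma^2+\mathrm{Tr}\,\Sigma\Sigma_w)\mathrm{Tr}\,H^r-\mathrm{Tr}(\Sigma^2\Sigma_w)\mathrm{Tr}(H^r\Sigma^{-1})\right].\tag{14}$$

*Proof.* See the Appendix, section 7.5. ∎

For $\Sigma=I$, Eq. 14 equals $\sigma^2\mathrm{Tr}H^r/n_v>0$, which is the sign found by Bernacchia (2021). The sign flips when tasks vary strongly enough along directions of large input variance.

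Parts (a) and (b) explain the negative optimum. With a fixed split, $\alpha_t=0$ discards the training points. A negative rate recovers part of their value, but never as much as simply fitting them. Once the split is resampled, the best rate is positive, even for isotropic inputs.

The overparameterized formula of Bernacchia (2021, Theorem 1) has a different explanation. It assumes that the initialization converges to $w_0$. For $\nu>0$, its value at every $\alpha_t$ then exceeds the loss of skipping meta-training altogether, so a negative rate only limits the harm done by training.

## 6 Discussion

We have measured the value of the inner loop in units of tasks. To a pooled algorithm, the differences between tasks act as label noise. An inner loop predicts part of that noise from the other examples of the task and removes it. The ratio $V_1/V_n$ says exactly how much can be gained. Negative rates amplify the same noise, and in the models studied here they lose to joint training on the same data.

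The results have limits. The dimension and the number of examples per task are fixed, and in this regime the gain is a factor in the number of tasks, not a change of exponent. Inputs are uniform on the sphere or Gaussian, and are distributed alike in all tasks. Theorem 1 allows any meta-training procedure, but the kernel used at test time is fixed, so it does not measure the benefit of learning that kernel. Methods with a separate head for each task use the grouping and are not pooled. Finally, we attain $V_n$ without knowing the task distribution only when that distribution is rotation invariant.

## 7 Appendix

Sections 7.1–7.4 concern the wide network model. Norms and inner products of functions are those of $L^2(\mu)$, and $\|f\|_K^2=\sum_af_a^2/\lambda_a$. We write $M_v$ for multiplication by $v$, and $g(x)$ for the vector of values of $g$ on the inputs of a task. For a random quantity, $O(\cdot)$ and $o(\cdot)$ bound $(\mathbb E\|\cdot\|^q)^{1/q}$ for every fixed $q$, uniformly over $\|f_0\|_K\le R$.

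### 7.1 Form of the test loss

Call an operator *zonal* if it is a scalar on the harmonics of each degree. For a zonal operator with summable eigenvalues $t_a$, the addition formula gives

$$\sum_at_a\phi_a(x)^2=\sum_at_a\quad\text{for all }x.\tag{15}$$

For i.i.d. centered variables in a Hilbert space and $q\ge2$, the Marcinkiewicz–Zygmund inequality states that

$$\mathbb E\Big\|\frac1m\sum_i\xi_i\Big\|^q\le C_q\,m^{-q/2}\,\mathbb E\|\xi_1\|^q.\tag{16}$$

Let $g$ be bounded, continuous and increasing, with $g(t)=O(t)$ at zero. Eq. 5 and dominated convergence give $\sum_ag(\lambda_a/\rho)\sim C_K\rho^{-\gamma}\int_0^\infty t^{-\gamma}dg(t)$. With $t_a=(1-\sqrt{\rho/\lambda_a})_+$, this yields

$$\sum_at_a^2\sim F(\rho),\qquad\sum_at_a\sim(1+\gamma)F(\rho),\qquad\sum_a\Big(\frac{\lambda_a}{\lambda_a+4\rho}\Big)^2\sim b_\gamma F(\rho).\tag{17}$$

The minimizer $\rho_V$ in Eq. 7 is of order $N^{-1/(1+\gamma)}$ and satisfies

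$$R^2\rho_V=\frac{\gamma VF(\rho_V)}N,\qquad2\mathcal R(V)=h^r\frac{(1+\gamma)VF(\rho_V)}N.\tag{18}$$

For $\rho$ of this order, changing the $O(\log^dN)$ values of $t_a$ with $\ell_a<\log N$ does not affect Eq. 17.

**Lemma 1.** *Let $B(x_1,\dots,x_n)$ be a bounded $n\times n$ matrix. Then*

$$\frac1n\mathbb E\,g(x)^TB\,e(x)=\langle g,(M_v+C)e\rangle,\qquad v(x)=\frac1n\sum_j\mathbb E[B_{jj}\mid x_j=x],$$

*with $C$ Hilbert–Schmidt. If $B$ is rotation invariant, then $v$ is constant and $M_v+C$ is zonal, with eigenvalues tending to $v$.*

*Let $T$ run through uniformly bounded zonal operators with $\mathrm{Tr}\,T^2$ finite and tending to infinity. Then $\mathrm{Tr}(TM_vT)=\mathrm{Tr}\,T^2\int v\,d\mu$, and $\mathrm{Tr}(TCT)=o(\mathrm{Tr}\,T^2)$ for every compact $C$.*

*Proof.* The diagonal entries of $B$ give $M_v$. Each other entry gives an integral operator with the bounded kernel $\mathbb E[B_{jl}\mid x_j,x_l]/n$. An operator commuting with rotations is zonal by Schur's lemma, and the eigenvalues of a compact operator tend to zero. The first trace formula is Eq. 15. For the second, write $C$ as an operator of finite rank plus one of arbitrarily small norm. ∎

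**Lemma 2.** *With $e=f_0-\hat f$,*

$$\mathcal L^{test}(\hat f)-\mathcal L^{test}(f_0)=\tfrac12\langle e,H^re\rangle,\qquad\tfrac1n\mathbb E\,e(x)^TWe(x)=\langle e,H^te\rangle.$$

*The operators $H^r$ and $H^t$ are zonal. Their eigenvalues $h^r_a$ and $h^t_a$ are positive and tend to limits $h^r,h^t\ge1$.*

*Proof.* After adaptation, the prediction at $x$ is $\hat f(x)+\sum_jb_j(y_j-\hat f(x_j))$. Each $b_j$ is bounded and rotation invariant. It is a linear combination of the $K(x,x_l)$, with coefficients depending on the target inputs only. The residual is

$$\Big(e(x)-\sum_jb_je(x_j)\Big)+\Big(u-\sum_jb_ju_j\Big).$$

The second bracket has mean zero given the inputs. So the excess loss is half the mean square of the first bracket, and Lemma 1 gives $h^r=1+\sum_j\mathbb Eb_j^2$.

If an eigenvalue vanished, some $\phi_a$ would equal a finite sum $\sum_lc_lK(\cdot,x_l)$. The measure with masses $c_l$ at the points $x_l$ would then have the same harmonic coefficients as $\lambda_a^{-1}\phi_a\,d\mu$, which is impossible.

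The validation loss has the same form as the test loss, so the argument also applies to $H^t$. By Lemma 1, its limit $h^t$ agrees with Eq. 11. ∎

### 7.2 Information in grouped and pooled data

The density $q$ is a mixture of Gaussians of variance $\sigma^2$. It is smooth in $u$ and bounded. By Chebyshev's inequality, it is bounded away from zero on bounded sets of $u$, uniformly in $x$. Differentiating the mixture gives $s_j=\mathbb E[z_j\mid x,u]/\sigma^2$. Consequently

$$\mathbb E[s_j\mid x]=0,\qquad\mathbb E[s_j^2\mid x]\le\sigma^{-2},\qquad\mathbb E[\psi s_j\mid x]=\mathbb E[\partial_{u_j}\psi\mid x],\tag{19}$$

the last for any $\psi$ with bounded derivatives in $u$. Also, $\bar s_j=\mathbb E[s_j\mid x_j,u_j]$ is the score of a single example. Jensen's inequality, and Cauchy–Schwarz applied to $\mathbb E[u_1\bar s_1\mid x_1]=1$, give

$$\frac1{\sigma^2+c(x,x)}\le\mathcal I_1(x)\le\mathcal I_n(x)\le\frac1{\sigma^2}.\tag{20}$$

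The derivative of the log-likelihood when $f_0$ moves in direction $g$ is $S(g)=\sum_{ij}g(x_{ij})s_{ij}$. By Lemma 1,

$$\mathbb E\,S(g)^2=N\langle g,(M_{\mathcal I_n}+C)g\rangle,\tag{21}$$

with $C$ compact.

Let $\mathcal G$ be the σ-field generated by the unordered collection of pairs $(x_{ij},u_{ij})$. The score of the pooled data is $\bar S(g)=\mathbb E[S(g)\mid\mathcal G]$. It involves a sum over all possible groupings. We bound it without computing it, by exchanging examples between pairs of tasks.

**Lemma 3.** *For every $\epsilon>0$ there are a bounded function $J\ge0$ with $\int|J-\mathcal I_1|\,d\mu\le\epsilon$, a compact operator $C$ and a constant $C_0$ such that, for all $m\ge2$ and all $g$,*

$$\mathbb E\,\bar S(g)^2\le N\langle g,(M_J+C)g\rangle+C_0\|g\|^2.\tag{22}$$

*Proof.* Fix $j$ and write a task as $Z=(\zeta,\xi)$, where $\zeta=(x_j,u_j)$ and $\xi$ lists the other pairs. Its density with respect to $(\mu\times\text{Lebesgue})^n$ is $q$.

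Let $D=s_j-\bar s_j$, so that $\mathbb E[D\mid\zeta]=0$. Let $E$ be the event $\{|u|\le M,\ |D|\le M\}$, and put

$$D_j=1_E\,(D-\mathbb E[D\mid\zeta,E]).$$

This function is bounded, has bounded support, and satisfies $\mathbb E[D_j\mid\zeta]=0$. It tends to $D$ in mean square as $M\to\infty$. Indeed, the subtracted term has conditional mean square $\mathbb E[D1_E\mid\zeta]^2/\mathbb P(E\mid\zeta)$, which tends to zero and is at most $\mathbb E[D^2\mid\zeta]$.

Let $\pi_1(\zeta)$ and $\pi_2(\xi)$ be bounded probability densities with bounded support. For two tasks $Z=(\zeta,\xi)$ and $Z'=(\zeta',\xi')$, define

$$U_j(Z,Z')=g(x_j)\,\pi_1(\zeta')\,\frac{(D_jq)(\zeta,\xi)\,\pi_2(\xi')-(D_jq)(\zeta,\xi')\,\pi_2(\xi)}{q(Z)\,q(Z')}.$$

The numerator has bounded support, so $|U_j|\le\text{const}\cdot|g(x_j)|$. We need three further properties.

First, $U_j\,q(Z)q(Z')$ changes sign when $\xi$ and $\xi'$ are exchanged. This exchange preserves the base measure and the unordered collection. Hence $\mathbb E[U_j(Z_i,Z_{i'})\mid\mathcal G]=0$ for $i\ne i'$.

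Second, $\int(D_jq)(\zeta,\xi')\,d\xi'=0$. Hence $\mathbb E[U_j\mid Z]=g(x_j)D_j(Z)$.

Third, $\mathbb E[U_j\mid Z']=(C_jg)(Z')$, where $C_j$ is an integral operator with bounded kernel, and is therefore compact.

Put $U=(m-1)^{-1}\sum_j\sum_{i\ne i'}U_j(Z_i,Z_{i'})$. By the first property and Jensen's inequality, $\mathbb E\bar S(g)^2\le\mathbb E(S(g)-U)^2$. The Hoeffding decomposition gives

$$S(g)-U=\sum_i\sum_j\Big[g(x_{ij})\,(s_j-D_j)(Z_i)-(C_jg)(Z_i)\Big]-U'.$$

The terms indexed by $i$ are independent and centered. The remainder $U'$ is orthogonal to them. It equals $(m-1)^{-1}$ times a sum of mutually orthogonal terms, one for each unordered pair of tasks, so $\mathbb EU'^2\le C_0\|g\|^2$.

On squaring, every term that contains some $C_j$ is a compact quadratic form in $g$. Lemma 1 applies to the rest, and gives Eq. 22 with

$$J(x)=\frac1n\sum_j\mathbb E[(s_j-D_j)^2\mid x_j=x].$$

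As $M\to\infty$, $s_j-D_j\to\bar s_j$ in mean square, so $J\to\mathcal I_1$ in $L^1(\mu)$. ∎

### 7.3 Proof of Theorem 1

#### 7.3.1 Lower bounds

We treat both cases together. Let $(\mathcal I,V,S^*)$ be $(\mathcal I_n,V_n,S)$ for general algorithms, and $(\mathcal I_1,V_1,\bar S)$ for pooled ones. Eq. 22 holds for $S^*$ in both cases, with $J$ arbitrarily close to $\mathcal I$ in $L^1$.

By Eq. 20, $\mathcal I^{-1/2}$ is the $L^2$ limit of uniformly bounded polynomials. Given a small $\epsilon>0$, we can therefore fix $J$ and a polynomial $\chi$ such that $V'=\int\chi^2d\mu$ and $\eta=(\chi^2J-1)_+$ satisfy

$$|V'-V|\le\epsilon,\qquad\|\chi\|_\infty^2\int\eta\,d\mu\le\epsilon.$$

**The prior.** Put $\rho=(1+\epsilon)\rho_{V'}$. In this subsection, let $t_a=(1-\sqrt{\rho/\lambda_a})_+$ if $\ell_a\ge\log N$, let $t_a=0$ otherwise, and let $T=\mathrm{diag}(t_a)$. Sums run over $t_a>0$. Draw

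$$f_0=\chi\sum_a\theta_a\phi_a,\qquad\theta_a\sim\mathcal N(0,\tau_a)\text{ independent},\qquad\tau_a=\frac{t_a}{N(1-t_a)}.$$

Multiplication by $\chi$ shifts degrees by at most $\deg\chi$. By Eq. 4 it is bounded for $\|\cdot\|_K$, and $\|\chi\phi_a\|_K^2\sim\|\chi\phi_a\|^2/\lambda_a$ uniformly over $\ell_a\ge\log N$. Since $\tau_a/\lambda_a=t_a(1-t_a)/(N\rho)$, Eqs. 15, 17 and 18 give

$$\mathbb E\|f_0\|_K^2\sim\frac{\gamma V'F(\rho)}{N\rho}=\frac{R^2}{(1+\epsilon)^{1+\gamma}}.$$

As a function of the standardized $\theta_a$, the norm $\|f_0\|_K$ has Lipschitz constant $O((N\rho)^{-1/2})$. Gaussian concentration gives $\mathbb P(\|f_0\|_K>R)\le e^{-\text{const}\cdot N\rho}$.

We may assume $\|\hat f\|_K\le R$. Indeed, projecting on this convex set in the norm defined by $H^r$ does not increase $\mathcal E$, and keeps a pooled algorithm pooled. The event $\|f_0\|_K>R$ then contributes $o(\rho)$ to the average loss. Thus, with $e=\hat f-f_0$ and the expectation including the prior,

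$$2\mathcal E(\hat f)\ge\mathbb E\langle e,H^re\rangle-o(\rho).$$

**The van Trees argument.** The derivative in $\theta_a$ of the joint log-density of $\theta$ and the data is $S(\chi\phi_a)-\theta_a/\tau_a$. Integration by parts gives, for every $g$,

$$\mathbb E\big[\langle e,g\rangle\,(S(\chi\phi_a)-\theta_a/\tau_a)\big]=\langle\chi\phi_a,g\rangle.$$

The pairs $(x_{ij},u_{ij})$ are independent of $\theta$. For a pooled algorithm, $e$ is determined by $\theta$, $\mathcal G$ and independent randomization. So $S$ may be replaced by $S^*$ in both cases. Define the random function

$$Y=\frac1N\sum_at_a\big(S^*(\chi\phi_a)-\theta_a/\tau_a\big)\chi\phi_a.$$

By Eq. 15, $\mathbb E\langle e,Y\rangle=V'\sum_at_a/N$.

Let $\Theta_{ab}=\mathbb E\,S^*(\chi\phi_a)S^*(\chi\phi_b)/N$. Independence gives

$$N\,\mathbb E\|Y\|^2=V'\sum_at_a(1-t_a)+\mathrm{Tr}(TM_{\chi^2}T\,\Theta).$$

By Eq. 22, $\Theta\preceq(1+O(1/N))I+M_\eta+C'$ for a fixed compact $C'\succeq0$. We have $\mathrm{Tr}(TM_{\chi^2}T)=V'\,\mathrm{Tr}\,T^2$ and $0\preceq TM_{\chi^2}T\preceq\|\chi\|_\infty^2T^2$. Lemma 1 therefore bounds the trace by $(V'+\epsilon+o(1))\mathrm{Tr}\,T^2$, and

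$$N\,\mathbb E\|Y\|^2\le(V'+\epsilon+o(1))\sum_at_a.$$

The function $Y$ contains only degrees of at least $\log N-\deg\chi$, on which $H^r=h^r+o(1)$. By Cauchy–Schwarz and Eq. 17,

$$\mathbb E\langle e,H^re\rangle\ge\frac{(\mathbb E\langle e,Y\rangle)^2}{\mathbb E\langle Y,(H^r)^{-1}Y\rangle}\ge(1-o(1))\,h^r\frac{V'^2}{V'+\epsilon}\,\frac{(1+\gamma)F(\rho)}N.$$

No error term depends on the algorithm. Letting $\epsilon\to0$ and using Eq. 18 proves both lower bounds in Eq. 9.

#### 7.3.2 Upper bounds

Call $\psi(x,u)\in\mathbb R^n$ a *rule* if $\psi(x,0)$ is bounded, its first and second derivatives in $u$ are continuous in $u$ and bounded, and

$$\frac1n\sum_j\mathbb E[\psi_j\mid x_j=x]=0,\qquad\frac1n\sum_j\mathbb E[\partial_{u_j}\psi_j\mid x_j=x]=1.\tag{23}$$

Write $V_\psi=\mathbb E|\psi|^2/n$.

**Lemma 4.** *Let $\psi$ be a rule and let $\rho$ be a constant multiple of $N^{-1/(1+\gamma)}$. Then Eq. 10 satisfies*

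$$\hat f=Tf_0+T[\psi(x,u)]+o(\sqrt\rho)=f_0+O(\sqrt\rho),\tag{24}$$

*and $2\mathcal E(\hat f)\le(1+o(1))\,h^r\big(R^2\rho+V_\psi F(\rho)/N\big)$.*

*Proof.* The rank $p$ of $\Pi$ is of order $\rho^{-\gamma}$, which is also the order of $N\rho$. Since $\gamma<1$, both $p^2/N$ and $p\rho$ tend to zero. By Eq. 15, the vector $(\phi_a(x))_{\lambda_a>\rho}$ has norm $\sqrt p$ for every $x$.

Write $e=f_0-\tilde f=e_0+e_1$, with $e_0=(I-\Pi)f_0$ and $e_1=\Pi f_0-\Pi[y]$. Then $\|e_0\|^2\le R^2\rho$, and $\|e_0\|_\infty^2\le R^2\sum_{\lambda_a\le\rho}\lambda_a\to0$. By Eq. 16, $e_1=O(\sqrt{p/N})=O(\sqrt\rho)$. Moreover,

$$\frac1N\sum_{ij}e(x_{ij})^2=O(\rho).\tag{25}$$

For $e_0$, this is Bernstein's inequality, since the terms are bounded and $N\rho\to\infty$. For $e_1$, it holds because the empirical Gram matrix of the $p$ harmonics is $I+O(p/\sqrt N)$, by Eq. 16 in the Hilbert–Schmidt norm.

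The residuals are $y-\tilde f(x)=u+e(x)$. Taylor's formula and Eq. 25 give

$$\Pi[\psi(x,u+e(x))]=\Pi[\psi(x,u)]+Le+O(\sqrt p\,\rho),\qquad Lg=\Pi[\nabla_u\psi(x,u)\,g(x)].$$

The last term is $o(\sqrt\rho)$. By Lemma 1 and Eq. 23, $\mathbb EL=\Pi(I+C)$ with $C$ Hilbert–Schmidt. The following four terms are also $o(\sqrt\rho)$.

- $(L-\mathbb EL)e_1$, because $(L-\mathbb EL)\Pi=O(p/\sqrt N)$ by Eq. 16.
- $(L-\mathbb EL)e_0$, which is $O(\sqrt{p/N}\,\|e_0\|_\infty)$ by Eq. 16.
- $Ce_0$, because $\|C(I-\Pi)\|\to0$.
- $Ce_1$, because $e_1$ is centered with covariance of operator norm $O(1/N)$, so that $\mathbb E\|Ce_1\|^2=O(1/N)$. Higher moments follow by interpolation with $e_1=O(\sqrt\rho)$.

Hence $Le=\Pi e+o(\sqrt\rho)$. Since $T\Pi=T$ for large $N$, the first equality in Eq. 24 follows. The second follows from Eq. 16 and $(1-t_a)^2\lambda_a\le\rho$, where $t_a$ are the eigenvalues of $T$.

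The bias $(I-T)f_0$ contains only degrees of at least $\log N$. Its squared $H^r$-norm is therefore at most $(1+o(1))h^rR^2\rho$. The term $T[\psi(x,u)]$ is centered by Eq. 23. By Lemma 1 with $B=\mathbb E[\psi\psi^T\mid x]$, its mean squared $H^r$-norm is $(1+o(1))h^rV_\psi\mathrm{Tr}\,T^2/N$. Eq. 17 completes the proof. ∎

It remains to find rules with $V_\psi$ close to $V_n$. Choose a smooth, compactly supported $\psi^0(x,u)$ within $\epsilon$ of $s_1/\mathcal I_n(x_1)$ in $L^2$. Put

$$\psi_1=\psi^0-\beta_0(x_1)+(1-\beta_1(x_1))\,u_1,\qquad\beta_0=\mathbb E[\psi^0\mid x_1],\quad\beta_1=\mathbb E[\partial_{u_1}\psi^0\mid x_1].\tag{26}$$

Define $\psi_j$ by exchanging examples $1$ and $j$. This is a rule. By Eq. 19,

$$\beta_0=\mathbb E[\psi^0-s_1/\mathcal I_n\mid x_1],\qquad1-\beta_1=\mathbb E[(s_1/\mathcal I_n-\psi^0)s_1\mid x_1].$$

Thus $\|\beta_0\|\le\epsilon$ and $\|1-\beta_1\|\le\epsilon/\sigma$. So $\psi_1$ is within $O(\epsilon)$ of $s_1/\mathcal I_n$, whose mean square is $V_n$. Lemma 4 with $\rho=\rho_{V_\psi}$ and $\epsilon\to0$ gives the first upper bound in Eq. 9.

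For the second, approximate $\bar s_1/\mathcal I_1(x_1)$ by a function of $(x_1,u_1)$ alone. Then Eq. 10 is pooled, and $V_\psi\to V_1$. This proves part (a).

#### 7.3.3 Strict inequality and unknown task distributions

The weak inequalities in part (b) follow from Eq. 20. If $V_n=V_1$, then $\mathcal I_n=\mathcal I_1$ almost everywhere, so $s_1=\bar s_1$ almost surely. For almost every $x$, the ratio of $q(u|x)$ to the marginal density of $u_1$ then does not depend on $u_1$. So $u_1$ and $u_2$ are independent given $x$, and $c(x_1,x_2)=0$. By continuity $c$ vanishes everywhere, and $\nu=0$. This proves part (b).

For part (c), fix a countable family of smooth, rotation invariant, compactly supported functions $\psi^0$, dense for the supremum norm among all such functions. For an invariant law, $s_1/\mathcal I_n$ is invariant, so the family approximates it in $L^2$. List all pairs $(\psi^0,\varrho)$ with $\varrho>0$ rational. Each pair defines an estimator through Eqs. 10 and 26, with $\rho=\varrho N^{-1/(1+\gamma)}$. Its bound in Lemma 4 is proportional to the criterion $R^2\varrho+V_\psi F(\varrho)$.

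By invariance, $\beta_0$ and $\beta_1$ are constants. Estimate them, and then $V_\psi$, by sample averages at the residuals $y-\tilde f(x)$. By Eqs. 16 and 25, the errors are $O(\sqrt\rho)$. Using the estimates changes $\hat f$ by

$$(\beta_0-\hat\beta_0)\,T[1]+(\beta_1-\hat\beta_1)\,T[y-\tilde f(x)].$$

Here $T[1]=1+O(\sqrt\rho)$ by Eq. 16, and $T[y-\tilde f(x)]=O(\sqrt\rho)$ by Eq. 24 for the rule $\psi=u$. The change is therefore a constant function plus $O(\rho)$.

Now reset the constant coefficient to that of $\tilde f$. The constant coefficients of $\tilde f$ and of the original $\hat f$ are both within $o(\sqrt\rho)$ of that of $f_0$. So the resulting estimator, which does not use the law, still satisfies Lemma 4.

Among the first $L$ pairs, let $\hat f^{(L)}$ use the first whose estimated criterion is within $1/\log N$ of the smallest. With probability tending to one, uniformly in $f_0$, this is the first pair that minimizes the true criterion. All $L$ candidates have error $O(\sqrt\rho)$ in fourth moment, so the complementary event contributes $o(\rho)$. Letting $L\to\infty$ and using the lower bound of part (a) proves part (c). ∎

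### 7.4 Proof of Theorems 2 and 3

#### 7.4.1 The learning curve (Theorem 2)

By rotation invariance, $\psi=Wu/h^t$ is a rule, with $V_\psi=V_W$. Lemma 4 gives the second claim of the theorem. For the first, fix $\beta$ with $1/(1+\gamma)<\beta<1/(2\gamma)$, and put $\lambda_-=N^{-\beta}$.

**The range $\lambda\ge\lambda_-$.** Let $\Lambda=\mathrm{diag}(\lambda/\lambda_a)$ and $Q=(H^t+\Lambda)^{-1/2}$. Let $\hat H$ be the form $\langle g,\hat He\rangle=N^{-1}\sum_ig(x_i)^TW_ie(x_i)$. The normal equations of Eq. 1 read

$$\hat f_\lambda-f_0=Q(I+\Delta)^{-1}\xi,\qquad\Delta=Q(\hat H-H^t)Q,\qquad\xi=Q[Wu]-Q\Lambda f_0.$$

Lemma 2 and Eq. 5 give $\mathrm{Tr}\,Q^2=O(\lambda^{-\gamma})$ and $\|Q\|^2=O(1/(1+\lambda))$. Also, $\|Q\Lambda f_0\|^2\le\lambda R^2$. By Eqs. 15 and 16, uniformly over this range,

$$\Delta=O(N^{\beta\gamma-1/2}),\qquad\xi=O\big(\sqrt{\lambda+\lambda^{-\gamma}/N}\big).$$

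The probability that $\|\Delta\|>1/\log N$ is thus smaller than any power of $1/N$. On that event we still have $\|(I+\Delta)^{-1}\|=O(N^\beta)$, because $I+\Delta\succeq Q\Lambda Q$. It follows that $\hat f_\lambda-f_0$ equals $Q\xi$ up to an error of mean square $o(\min(\lambda,1)+\lambda^{-\gamma}/N)$.

By Lemma 1, the supremum over $f_0$ of $\mathbb E\langle Q\xi,H^rQ\xi\rangle$ is

$$R^2\sup_a\frac{h^r_a\lambda_a\lambda^2}{(h^t_a\lambda_a+\lambda)^2}+\frac1N\mathrm{Tr}\big[H^rQ^4(M_v+C)\big],\qquad\int v\,d\mu=(h^t)^2V_W.$$

If $\lambda$ stays away from zero, so does the first term. Otherwise let $\lambda=4h^t\rho\to0$. The fraction is at most $h_a^r\lambda/(4h_a^t)$, with equality when $h_a^t\lambda_a=\lambda$. Each fixed index contributes $O(\lambda^2)$, and the ratio of eigenvalues of consecutive degrees tends to one. So the first term is $(1+o(1))h^rR^2\rho$.

By Lemma 1 and Eq. 17, the second term is $(1+o(1))h^rb_\gamma V_WF(\rho)/N$. The best $\rho$ is of order $N^{-1/(1+\gamma)}$ and lies in the present range. The infimum of $\mathcal E$ over this range is therefore $(1+o(1))\mathcal R(b_\gamma V_W)$.

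**The range $0\le\lambda<\lambda_-$.** Apply the bound on $\Delta$ at $\lambda_-$. For large $N$, with probability at least $3/4$ over the inputs,

$$\langle g,H^tg\rangle\le2\big(\langle g,\hat Hg\rangle+\lambda_-\|g\|_K^2\big)\quad\text{whenever }\|g\|_K<\infty.\tag{27}$$

The estimator is linear in the labels: $\langle\hat f_\lambda,\phi_a\rangle=\sum_{ij}l^a_{ij}y_{ij}$, with weights depending on the inputs only.

Apply it to the noiseless labels $\phi_a(x_{ij})$, and let $g$ be its error. Comparing the minimizer with $\phi_a$ in Eq. 1 gives $\langle g,\hat Hg\rangle\le\lambda/\lambda_a$ and $\|g\|_K^2\le4/\lambda_a$. For $\lambda=0$, the second bound holds because the minimizer has least norm. By Eq. 27, $\|g\|\le1/2$ whenever $\lambda_a\ge C_1\lambda_-$, for a suitable constant $C_1$. For these indices, $\sum_{ij}l^a_{ij}\phi_a(x_{ij})\ge1/2$.

By Markov's inequality, $\sum_{ij}\phi_a(x_{ij})^2\le2N$ with probability at least $1/2$. Hence $|l^a|^2\ge1/(8N)$ with probability at least $1/4$. The label noise alone then gives each such coefficient a mean squared error of at least $\sigma^2/(32N)$.

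The number of these indices is of order $\lambda_-^{-\gamma}$, so $\mathcal E(\hat f_\lambda)\ge\text{const}\cdot N^{\beta\gamma-1}$. This is of larger order than $N^{-1/(1+\gamma)}$, so this range does not affect the infimum. ∎

#### 7.4.2 The sign of the learning rate (Theorem 3)

We use a positivity argument of the kind behind the first Griffiths inequality for spin systems (Ginibre, 1970).

**Lemma 5.** *Let $P$ be a polynomial in the entries of $G$ with nonnegative coefficients. Then $\mathbb E[Pu_j^2]=V_I\,\mathbb EP\ge0$, and $\mathbb E[Pu_ju_l]\ge0$ for $j\ne l$.*

*Proof.* By Eq. 4, $P$ is a uniformly convergent sum of products of inner products of the inputs, with nonnegative coefficients. A standard Gaussian vector is a uniform direction times an independent radius. By Isserlis' theorem, $\int\prod_i(x^Tv_i)\,d\mu(x)$ is therefore a nonnegative combination of products of the $v_i^Tv_{i'}$. So integrating out one input preserves the form of $P$.

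It follows that $\mathbb EP\ge0$, and that $\mathbb E[P\mid x_j,x_l]$ is a nonnegative combination of the powers $(x_j^Tx_l)^q$. The claim for $j\neq l$ follows from

$$\mathbb E\big[(x^Tx')^qc(x,x')\big]=\mathbb E\Big|\int\delta(x)\,x^{\otimes q}d\mu(x)\Big|^2\ge0.$$

The claim for $u_j^2$ holds because $\mathbb E[P\mid x_j]$ is constant, by rotation invariance. ∎

We have $\bar c=\sum_a\lambda_a\mathbb E\langle\delta,\phi_a\rangle^2$, which is positive when $\nu>0$.

(a) For $\alpha_t\le0$, every entry of $W$ satisfies the hypothesis of Lemma 5. Hence $\mathbb E\,u^TWu\ge nh^tV_I=h^t\,\mathbb E|u|^2$. With $D=W/h^t-I$, this says that $\mathbb E\,u^TDu\ge0$. Therefore

$$n(V_W-V_I)=\mathbb E|Du|^2+2\,\mathbb E\,u^TDu\ge\sigma^2\,\mathbb E\|D\|_F^2.$$

If $\alpha_t<0$, then $W$ has a positive off-diagonal entry when all inputs coincide. By continuity, $D\ne0$ with positive probability.

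(b) To first order in $\alpha_t$, a fixed split has

$$W=\frac n{n_v}\Big[P_v-\frac{k\alpha_t}{n_t}(P_vGP_t+P_tGP_v)\Big].$$

Averaging over splits gives

$$W=I-\frac{2k\alpha_t}{n-1}G_{\rm off}+O(\alpha_t^2),\tag{28}$$

where $G_{\rm off}$ is $G$ with its diagonal removed. In both cases $h^t=1+O(\alpha_t^2)$. Since $\mathbb E[G_{jl}u_ju_l]=\bar c$ for $j\ne l$, substituting in Eq. 11 gives the two derivatives.

(c) For $k=1$, $h^t=1+\alpha_t^2\,\mathbb EK(x,x')^2/n_t$ is even in $\alpha_t$. By Lemma 5, $\mathbb E\,u^TW^2u$ is a polynomial in $-\alpha_t$ with nonnegative coefficients. By part (b), its linear coefficient is positive. Its value at $\alpha_t>0$ is thus strictly smaller than its value at $-\alpha_t$. ∎

### 7.5 Proof of Theorem 4

Work in a basis where $\Sigma=\mathrm{diag}(\lambda_a)$. The input matrix $X$ of a task has columns $\sqrt{\lambda_a}\,g_a$, where the $g_a$ are independent standard Gaussian vectors in $\mathbb R^n$. Then $G=\sum_a\lambda_ag_ag_a^T$, which is unchanged when any $g_a$ changes sign. By this symmetry, $\mathbb E[X^TWX]$ and $H^r$ are diagonal. They are positive definite, since the linear part of a gradient step is almost surely invertible.

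We have $\omega^\star-w_0=(\sum_iX_i^TW_iX_i)^{-1}\sum_iX_i^TW_iu_i$. The law of large numbers and the central limit theorem give

$$\mathcal C_W=\frac12\sum_aH^r_{aa}\,\mathbb E\,\xi_{W,a}^2,\qquad\xi_{W,a}=\frac{g_a^TWu}{\sqrt{\lambda_a}\;\mathbb E\,g_a^TWg_a}.$$

As in Hausman (1978), we compare the two estimators through their covariance. Substitute $u=z+\sum_b\sqrt{\lambda_b}(w-w_0)_bg_b$. Sign symmetry removes the off-diagonal entries of $\Sigma_w$, and leaves

$$\mathbb E\,\xi_{W,a}\xi_{I,a}=\frac{\sigma^2+\sum_b\lambda_b(\Sigma_w)_{bb}\,\Omega_{ab}(W)}{n\lambda_a},\qquad\Omega_{ab}(W)=\frac{\mathbb E[(g_a^TWg_b)(g_b^Tg_a)]}{\mathbb E\,g_a^TWg_a}.\tag{29}$$

For joint training, $\Omega_{ab}(I)=1$ if $b\ne a$, and $\Omega_{aa}(I)=n+2$.

(a) For $\alpha_t<0$, the entries of $W$ are polynomials in the coordinates $g_{ja}$ with nonnegative coefficients. Every monomial $P$ in these coordinates satisfies $\mathbb EP\ge0$ and

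$$\mathbb E[g_{ja}^2P]=(1+\deg_{g_{ja}}P)\,\mathbb EP.\tag{30}$$

For $b\ne a$, the numerator of $\Omega_{ab}$ is $\sum_{j,l,i}\mathbb E[g_{ja}W_{jl}g_{lb}g_{ib}g_{ia}]$. All its terms are nonnegative. Keeping those with $i=l$ and using Eq. 30 gives $\Omega_{ab}(W)\ge1$.

For $b=a$, every monomial of $g_a^TWg_a$ has degree at least two in $g_a$. Summing Eq. 30 over $j$ gives $\Omega_{aa}(W)\ge n+2$.

Thus $\mathbb E\,\xi_{W,a}\xi_{I,a}\ge\mathbb E\,\xi_{I,a}^2$, and so

$$\mathbb E\,\xi_{W,a}^2\ge\mathbb E\,\xi_{I,a}^2+\mathbb E(\xi_{W,a}-\xi_{I,a})^2.$$

Since $\sigma>0$, the last term can vanish only if $Wg_a$ is a constant multiple of $g_a$. This is impossible, because $g_a^TWg_a$ contains a monomial of degree four with a positive coefficient.

(b) At $\alpha_t=0$ we have $\xi_{W,a}=\xi_{I,a}$. So the derivative of $\mathbb E\,\xi_{W,a}^2$ there is twice the derivative of the covariance in Eq. 29. Isserlis' theorem gives $\mathbb E\,g_a^TG_{\rm off}g_a=n(n-1)\lambda_a$, and

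$$\mathbb E[(g_a^TG_{\rm off}g_b)(g_b^Tg_a)]=n(n-1)\times\begin{cases}\lambda_a+\lambda_b,&b\ne a,\\(n+4)\lambda_a,&b=a.\end{cases}$$

By Eq. 28, the derivative of $\Omega_{ab}$ is $-2k\lambda_b$ for $b\ne a$, and $-4k\lambda_a$ for $b=a$. The derivative of $\mathbb E\,\xi_{W,a}^2$ is therefore

$$-\frac{4k}n\left[\frac{\mathrm{Tr}(\Sigma^2\Sigma_w)}{\lambda_a}+\lambda_a(\Sigma_w)_{aa}\right].$$

Summing against $H^r_{aa}/2$ gives Eq. 13, which is negative when $\Sigma_w\ne0$. With part (a), this proves the last claim of part (b).

(c) Let $S_t$ and $S_v$ be the empirical second-moment matrices of the training and validation inputs, and let $B_t=I-\alpha_tS_t$. Then $X^TWX/n=B_tS_vB_t$, and

$$\frac{X^TWu}n=B_t\Big[S_vB_t(w-w_0)+\frac{X_v^Tz_v}{n_v}-\alpha_tS_v\frac{X_t^Tz_t}{n_t}\Big].$$

The last term contributes $O(\alpha_t^2)$ to the covariance. To first order in $\alpha_t$, all remaining expectations are linear in $S_t$, so we may replace $B_t$ by $B=I-\alpha_t\Sigma$. For symmetric $D$,

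$$\mathbb E[S_vDS_v]=(1+1/n_v)\Sigma D\Sigma+\mathrm{Tr}(\Sigma D)\Sigma/n_v.$$

The limiting covariance of $\sqrt m(\omega^\star-w_0)$ is therefore

$$\Big(1+\frac1{n_v}\Big)\Sigma_w+\frac{\sigma^2+\mathrm{Tr}(B\Sigma B\,\Sigma_w)}{n_v}(B\Sigma B)^{-1}+O(\alpha_t^2).$$

Differentiating at zero and taking the trace against $H^r/2$ gives Eq. 14. ∎
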